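\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Waves Does Policy Learning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study considers adaptive experiments for policy learning with $K$ treatment arms in which outcomes are observed in only $r$ waves. We show that the largest factor by which this restriction raises the sample size needed for a given minimax \emph{expected simple regret} is $1+(K-1)/r$, up to a universal constant. Hence $\Theta(K)$ waves are necessary and sufficient to match a fully sequential experiment, within a constant factor, for every policy class. The lower bound places no structure on the conditional means. It also shows that, for each fixed $r$, one additional wave can save a factor of order $K$. For the upper bound, we propose the \emph{Reservoir Replay} (RR) strategy. It reproduces the data of any sequential experiment, on any context space, from $r$ ordinary randomized trials with asymptotically $1+(K-1)/r$ times as many units. For such a reproduction, we prove that this factor is exactly optimal.
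\end{abstract}

\section{Introduction}

This study asks \emph{how often an experiment for policy learning has to adapt}. A decision-maker observes the context of each experimental unit, assigns one of $K$ treatment arms, and records the outcome. After $T$ units, the decision-maker recommends a policy from a given class $\Pi$. The loss is the expected simple regret, the welfare forgone relative to the best policy in $\Pi$.

\citet{Kato2024} formulate this design problem and allow the assignment probabilities to change after every unit. Their PLAS strategy uses little of this freedom. Its sampling rule consults past outcomes only to estimate conditional variances, so with known variances it is a single randomized trial. Their lower bound holds for one least favorable context distribution. It does not say what frequent updating is worth for a given class and a given population.

The question matters because outcomes such as employment or recovery take months to observe, and field experiments therefore run in a few waves. Results for related problems suggest that a few waves are enough. For cumulative regret in multi-armed bandits, $O(\log\log T)$ batches suffice \citep{Perchet2016,Gao2019}. For best arm identification without contexts, $O(\log^*K)$ rounds give the optimal worst-case sample size, where $\log^*$ is the iterated logarithm \citep{Agarwal2017}.

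We show that policy learning behaves differently. The number of waves needed can be bounded without reference to the budget, the contexts, or the complexity of $\Pi$. However, it is linear in the number of arms.

\paragraph{Contribution.}
Let $\Gamma(K,r)$ be the largest ratio, over policy classes and context distributions, between the sample sizes that the best $r$-wave strategy and the best sequential strategy need for the same small worst-case regret. Our main result, Theorem~\ref{thm:price}, states that for a universal $c>0$ and all $K\ge2$ and $r\ge1$,
\[
c\Big(1+\frac{K-1}{r}\Big)\ \le\ \Gamma(K,r)\ \le\ 1+\frac{K-1}{r}.
\]

The lower bound is the harder half. Lower bounds on rounds usually hide the address of the next informative query in the answer to the previous one. This requires a promise about the unknown parameter, and policy learning offers none: the sequential strategy must do well for \emph{all} conditional means. We place the addresses in the policy class instead. In our class, the best value attainable after any partial decision can be estimated at once by deconvolution. The decisions that attain it can essentially be learned only one level per wave.

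The upper bound is a statement about experiments and does not involve the loss. We keep a reservoir of observations from which the sequential strategy draws its data, and each wave replaces what has been drawn. A Poisson representation makes this exact even when no context ever repeats.

In summary, we provide: (i) the price of $r$ waves in minimax policy learning, for all $K$ and $r$, up to a universal constant; (ii) a hierarchy in which wave $r+1$ alone saves a factor of order $K/r^4$; and (iii) a finite-sample reduction of every sequential contextual experiment to $r$ randomized trials, with an optimal leading constant. The closest earlier results are the separation between nonadaptive and adaptive designs for linear bandits by \citet{Maiti2026} and the delayed tracking device of \citet{Komiyama2022} for bandits without contexts. We use an idea from each.

\paragraph{Organization.}
Section~\ref{sec:setting} sets up the problem, and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:rr} describes the RR strategy, and Section~\ref{sec:upper} gives its guarantee and the main theorem. Appendix~\ref{app:related} discusses related work. The remaining appendices contain the proofs.

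\section{Problem Setting}\label{sec:setting}

\subsection{Potential Outcomes}
Let $[K]=\{1,\dots,K\}$ with $K\ge2$. A unit has a context $X$ in a standard Borel space $\mathcal X$ and real potential outcomes $Y^1,\dots,Y^K$. Units are i.i.d.\ with law $P$, and $\mu^a(x)=\E_P[Y^a\mid X=x]$.

\begin{definition}[Bandit model]
Fix $\overline C\ge3$ and a distribution $\zeta$ on $\mathcal X$. The model $\mathcal P_\zeta$ consists of all $P$ with $X\sim\zeta$ such that, for all $a$ and $x$,
\[
|\mu^a(x)|\le1,\qquad \mathrm{Var}_P(Y^a\mid X=x)\le1,\qquad \E_P\big[(Y^a-\mu^a(x))^4\mid X=x\big]\le\overline C.
\]
\end{definition}
Our regret lower bound uses only Gaussian outcomes with unit variance. All regret statements therefore hold for that location-shift submodel as well.

\subsection{Adaptive Experiment}
A \emph{sequential sampling rule} assigns unit $t\in[T]$ to arm $A_t$ with probability $w_t(A_t\mid X_t)$ and observes $Y_t=Y_t^{A_t}$. The propensity $w_t$ is a measurable function of the history $(X_s,A_s,Y_s)_{s<t}$ and of an independent random seed.

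\begin{definition}[$r$-wave sampling rule]
An $r$-wave sampling rule divides the units into $r$ consecutive waves. The size of a wave and its assignments may depend on outcomes only through the outcomes of earlier waves.
\end{definition}

The rules that we construct are of the simplest kind. Wave sizes are fixed in advance, and each unit is randomized with a propensity fixed at the start of its wave. Our lower bounds hold for a much larger family. There the decision-maker may see all $T$ contexts at the outset and, before each wave, select any unused units and their arms.

\subsection{Strategy with Policy Learning}
A policy is a measurable map $\pi:\mathcal X\to[K]$, with value $Q(P)(\pi)=\E_P[\mu^{\pi(X)}(X)]$. A \emph{strategy} consists of a sampling rule and a possibly randomized recommendation $\widehat\pi\in\Pi$. As in \citet{Kato2024}, the class $\Pi$ is given and the recommendation must belong to it. The simple regret is
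\[
R(P)(\widehat\pi)=\sup_{\pi\in\Pi}Q(P)(\pi)-Q(P)(\widehat\pi)\in[0,2].
\]
For given $\Pi$ and $\zeta$, define
\[
\mathcal R_{T,r}=\inf_{r\text{-wave strategies}}\ \sup_{P\in\mathcal P_\zeta}\E_P[R(P)(\widehat\pi)],
\qquad
\mathcal C_r=\limsup_{T\to\infty}T\,\mathcal R_{T,r}^2 .
\]
We write $r=\infty$ when all sequential strategies are allowed. About $\mathcal C_r/\epsilon^2$ units guarantee a small regret $\epsilon$, so ratios of these constants are ratios of sample sizes. The \emph{price of $r$ waves} is
\[
\Gamma(K,r)=\sup\big\{\mathcal C_r/\mathcal C_\infty:\ (\mathcal X,\zeta,\Pi)\text{ such that }0<\mathcal C_\infty<\infty\big\}.
\]

\paragraph{Notation.}
We write $\avg$ for the arithmetic mean over a finite set and $z_+=\max\{z,0\}$.

\section{Regret Lower Bound}\label{sec:lower}

\subsection{A Policy Class with Sequential Structure}
Let $k=K-1$. We call arm $K$ the control and identify the other arms with $\mathbb Z_k$. Fix integers $L\ge2$ and $m\ge1$, and a multiple $n$ of $k^{mL}$. Put $\B=\{0,1\}^m$.

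\begin{definition}[Tree class]\label{def:tree}
Take a rooted tree with levels $\mathcal V_1,\dots,\mathcal V_L$ in which every node outside $\mathcal V_L$ has $n$ children, so that $|\mathcal V_\ell|=n^{\ell-1}$.
\begin{enumerate}
\item Each $v\in\mathcal V_\ell$ carries a map $h_v:\B^{\ell-1}\to\mathbb Z_k$ of the form $u\mapsto c_0+\sum_i c_iu_i \bmod k$, where $i$ runs over the $m(\ell-1)$ bits of $u$. Among the children of any node, every coefficient vector occurs equally often. The map at the root is an arbitrary constant.
\item The contexts are the pairs $(v,i)$ with $i\in[m]$. For $v\in\mathcal V_\ell$, the context $(v,i)$ has probability $\zeta_\ell=\rho^2/(Lmn^{\ell-1})^2$, where $\rho>0$ is the normalizing constant.
\item A policy in $\Pi$ is specified by a vector $b_v\in\B$ for each node. Let $u_v\in\B^{\ell-1}$ list the vectors of the strict ancestors of $v\in\mathcal V_\ell$, starting at the root. The policy assigns context $(v,i)$ to arm $h_v(u_v)$ if $b_{v,i}=1$, and to the control otherwise.
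\end{enumerate}
\end{definition}

Thus a policy decides freely whom to treat at each node, but the treatment available there is determined by the decisions at the ancestors. Two distinct histories differ by $\pm1$ in some bit. Hence, for every $p\in\mathcal V_\ell$ with $\ell<L$,
\begin{equation}\label{eq:hash}
\avg_{v\text{ child of }p}\1[h_v(u)=h_v(u')]=1/k\qquad\text{for all } u\ne u'\in\B^\ell .
\end{equation}
For $v\in\mathcal V_\ell$ and $a\in[k]$, define the scaled treatment effects $d_{v,a}\in\R^m$ by $d_{v,a,i}=\sqrt{T\zeta_\ell}\,(\mu^a(v,i)-\mu^K(v,i))$. Our choice of $\zeta$ gives all levels equal weight on this scale:
\begin{equation}\label{eq:value}
Q(P)(\pi)=\E_P[Y^K]+\frac{\rho}{L\sqrt T}\sum_{\ell=1}^L\ \avg_{v\in\mathcal V_\ell}\frac{\ip{b_v}{d_{v,h_v(u_v)}}}{m}.
\end{equation}

\subsection{Lower Bounds}

\begin{theorem}[Wave hierarchy]\label{thm:hier}
For all $K\ge2$ and $L\ge2$, there exist $m$ and $n$ such that the tree class satisfies
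\begin{align}
\liminf_{T\to\infty}\sqrt T\,\mathcal R_{T,r}&\ge\frac{\rho}{230}\Big(1-\frac rL\Big)^{3/2}\sqrt{K-1}\qquad\text{for every }1\le r<L,\label{eq:lb}\\
\limsup_{T\to\infty}\sqrt T\,\mathcal R_{T,L}&\le4\rho\sqrt L.\label{eq:ub}
\end{align}
\end{theorem}

The proofs are in Appendices~\ref{app:lb} and~\ref{app:ub}. For \eqref{eq:ub}, a uniform pilot estimates all continuation values in the tree. Wave $\ell$ then settles level $\ell$ by sampling only the two arms that remain relevant at each node.

For \eqref{eq:lb}, the budget allows precise sampling of only a fraction of the arms at each node. By \eqref{eq:hash}, any such choice serves only a short list of ancestor decisions. A short list drawn up before the ancestor has been sampled precisely contains no good decision for it. So, apart from lucky guesses, each wave settles at most one level of a path.

\begin{remark}[The value of one more wave]
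With $L=r+1$, Theorem~\ref{thm:hier} gives $\mathcal C_r/\mathcal C_{r+1}\ge(K-1)/(920^2(r+1)^4)$. Theorem~\ref{thm:price} gives $\mathcal C_1/\mathcal C_\infty\le K$ for every class. Up to a factor depending only on $r$, the largest possible benefit of adaptivity can therefore come from wave $r+1$ alone.
\end{remark}

If the model and the target may be chosen freely, we obtain an exact constant. The proof is in Appendix~\ref{app:exact}.

\begin{theorem}[Exact barrier for general decision problems]\label{thm:exact}
Fix $K\ge2$, $r\ge1$, $0<\lambda<1+(K-1)/r$, and $\eta>0$. For arbitrarily large $T$, there exist a finite family of distributions with a common context distribution and a parameter $\psi(P)$ with the following properties.
\begin{enumerate}
\item Some sequential experiment with $T$ units reports $\psi(P)$ with probability at least $1-\eta$ under every $P$ in the family.
\item Every $r$-wave experiment with at most $\lambda T$ units reports $\psi(P)$ with probability at most $\eta$ under some $P$ in the family.
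\end{enumerate}
\end{theorem}

\section{The RR Strategy}\label{sec:rr}
The RR strategy takes as input a sequential strategy with budget $T$, which we call the \emph{target}. It builds a \emph{virtual history} for the target from real observations. It needs no knowledge of $P$ or $\zeta$, and the target's propensities may vanish. Algorithm~\ref{alg} gives pseudo-code.

\subsection{Reservoir and Replay}
Fix $\varepsilon\in(0,1]$ and let $B=(1+\varepsilon)T/r$. The reservoir is a finite collection of observations $(x,a,y)$, each with a mark $u\in(0,B]$. After each wave we run a \emph{replay}, which is a computation on an artificial clock of length $B$.

While the virtual history has $t-1$ entries, the mark of each stored $(x,a,y)$ falls at speed $w_t(a\mid x)$. Here $w_t$ is the target's propensity given the virtual history, and $w_t=1/K$ for $t>T$. When a mark reaches zero, its observation leaves the reservoir and becomes the next virtual entry.

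\subsection{Sampling and Recommendation Rules}
The first wave is uniform. Let $e_j(a\mid x)$ be the time average of the speed during replay $j$. It is a weighted average of finitely many target propensities, so it is a propensity that can be evaluated at new contexts. Wave $j+1$ uses $e_j$. After replay $r$, we apply the target's recommendation rule to the first $T$ virtual entries. If there are fewer than $T$, we complete the history arbitrarily.

\begin{algorithm}[h]
\caption{RR strategy}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} a target strategy, $T$, $r$, and $\varepsilon$. Set $B=(1+\varepsilon)T/r$ and draw the target's seed.
\STATE Set $e_0=1/K$, $B_1=KB$, and $B_j=B$ for $j\ge2$.
\FOR{$j=1$ to $r$}
\STATE Randomize $\lceil(1+\varepsilon)B_j\rceil$ new units with propensity $e_{j-1}$ and observe their outcomes.
\STATE Draw $N_j\sim\mathrm{Poisson}(B_j)$. Add the first $N_j$ new observations to the reservoir, or all of them if there are fewer.
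\STATE Mark each added $(x,a,y)$ independently and uniformly on $(0,B]$ if $j=1$, and on $(B-Be_{j-1}(a\mid x),B]$ if $j\ge2$.
\STATE Run a replay of length $B$ and compute $e_j$.
\ENDFOR
\STATE Return the first $T$ virtual entries and the target's recommendation for them.
\end{algorithmic}
\end{algorithm}

\section{Regret Upper Bound}\label{sec:upper}
We first state the guarantee for the virtual history. The proof is in Appendix~\ref{app:sim}.

\begin{theorem}[Reproduction of a sequential experiment]\label{thm:sim}
The RR strategy uses $r$ waves and at most
\[
(1+\varepsilon)^2\Big(1+\frac{K-1}{r}\Big)T+r
\]
units. For every target and every distribution $P$, the joint law of the seed and the returned history is within total variation distance $(r+1)\exp(-\varepsilon^2T/(4r))$ of their law under the target.
\end{theorem}

Every estimator, test, confidence set, or policy designed for the sequential experiment thus keeps its distribution, up to this error. By Theorem~\ref{thm:exact}, the factor $1+(K-1)/r$ cannot be lowered for any $K$ or $r$.

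\begin{theorem}[The price of $r$ waves]\label{thm:price}
For every policy class and every context distribution, $\mathcal C_r\le(1+(K-1)/r)\,\mathcal C_\infty$. Moreover, there is a universal $c>0$ such that, for all $K\ge2$ and $r\ge1$,
\[
c\Big(1+\frac{K-1}{r}\Big)\le\Gamma(K,r)\le1+\frac{K-1}{r}.
\]
\end{theorem}

\begin{proof}
Given a budget $T'$, let $T$ be the largest integer with $(1+\varepsilon)^2(1+(K-1)/r)T+r\le T'$. Since the regret lies in $[0,2]$, Theorem~\ref{thm:sim} gives
\[
\mathcal R_{T',r}\le\mathcal R_{T,\infty}+2(r+1)e^{-\varepsilon^2T/(4r)}.
\]
Multiply by $\sqrt{T'}$, let $T'\to\infty$, and then let $\varepsilon\to0$. This proves the upper bounds.

For the lower bound, take the tree class with $L=2r$. By \eqref{eq:ub}, $\mathcal C_\infty\le\mathcal C_L\le32\rho^2r$. By \eqref{eq:lb}, $\mathcal C_r\ge\rho^2(K-1)/(8\cdot230^2)$, and so $\mathcal C_\infty>0$ by the first part. Hence $\Gamma(K,r)\ge(K-1)/(3680^2r)$. Also $\Gamma(K,r)\ge1$, so we may take $c=1/(2\cdot3680^2)$.
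\end{proof}

To stay within a factor $A>1$ of the sequential sample size for every class and population, $\lceil(K-1)/(A-1)\rceil$ waves are therefore sufficient and $c(K-1)/A$ waves are necessary.

\begin{remark}[Random arrival is essential]
Suppose that the decision-maker may order the units after seeing their contexts. The strategy of Appendix~\ref{app:ub} can then place all non-pilot units of level $\ell$ in wave $\ell$. Its main sample sizes grow by a factor $L$, and the bound in \eqref{eq:ub} becomes $4\rho$. The bound \eqref{eq:lb} is proved for such decision-makers. With $L=2r$, the price of $r$ waves is then at least a constant multiple of $K$ for \emph{every} $r$.
\end{remark}

\section{Conclusion}
We determined how the minimax sample size for policy learning depends on the number of waves, in the worst case over classes and populations. A number of waves proportional to $K$ can replace any sequential experiment, and no smaller order suffices for all policy classes.

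Two questions remain. First, the constant is exact for reproducing experiments but not for policy learning, where our $c$ is very small and we did not optimize it. Second, the tree class is built for the lower bound. Its context distribution is far from uniform, and its number of contexts is at least exponential in $K$. We do not know the price of $r$ waves for classes of Natarajan dimension polynomial in $K$, or for recommendations allowed to leave $\Pi$.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2017)]{Agarwal2017} A.~Agarwal, S.~Agarwal, S.~Assadi, and S.~Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. \emph{COLT}, 2017.
\bibitem[Athey and Wager(2021)]{Athey2021} S.~Athey and S.~Wager. Policy learning with observational data. \emph{Econometrica}, 2021.
\bibitem[Cai and Low(2011)]{Cai2011} T.~Cai and M.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 2011.
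\bibitem[Canonne and Gur(2018)]{Canonne2018} C.~Canonne and T.~Gur. An adaptivity hierarchy theorem for property testing. \emph{Computational Complexity}, 2018.
\bibitem[Che and Namkoong(2023)]{Che2023} E.~Che and H.~Namkoong. Adaptive experimentation at scale: a computational framework for flexible batches. arXiv:2303.11582.
\bibitem[Gao et~al.(2019)]{Gao2019} Z.~Gao, Y.~Han, Z.~Ren, and Z.~Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019.
\bibitem[Hahn et~al.(2011)]{Hahn2011} J.~Hahn, K.~Hirano, and D.~Karlan. Adaptive experimental design using the propensity score. \emph{Journal of Business \& Economic Statistics}, 2011.
\bibitem[Higbee(2026)]{Higbee2026} S.~Higbee. Experimental design for policy choice. arXiv:2609.10971.
\bibitem[Hirano and Porter(2023)]{Hirano2023} K.~Hirano and J.~Porter. Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.
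\bibitem[Joulani et~al.(2013)]{Joulani2013} P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. Online learning under delayed feedback. \emph{ICML}, 2013.
\bibitem[Kasy and Sautmann(2021)]{Kasy2021} M.~Kasy and A.~Sautmann. Adaptive treatment assignment in experiments for policy choice. \emph{Econometrica}, 2021.
\bibitem[Kato et~al.(2024)]{Kato2024} M.~Kato, K.~Okumura, T.~Ishihara, and T.~Kitagawa. Adaptive experimental design for policy learning. arXiv:2401.03756.
\bibitem[Kitagawa and Tetenov(2018)]{Kitagawa2018} T.~Kitagawa and A.~Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 2018.
\bibitem[Komiyama et~al.(2022)]{Komiyama2022} J.~Komiyama, T.~Tsuchiya, and J.~Honda. Minimax optimal algorithms for fixed-budget best arm identification. \emph{NeurIPS}, 2022.
\bibitem[Kong et~al.(2020)]{Kong2020} W.~Kong, G.~Valiant, and E.~Brunskill. Sublinear optimal policy value estimation in contextual bandits. \emph{AISTATS}, 2020.
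\bibitem[Last and Penrose(2017)]{Last2017} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[Lepski et~al.(1999)]{Lepski1999} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 1999.
\bibitem[Li and Simchi-Levi(2026)]{Li2026} J.~Li and D.~Simchi-Levi. Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.
\bibitem[Li et~al.(2011)]{Li2011} L.~Li, W.~Chu, J.~Langford, and X.~Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. \emph{WSDM}, 2011.
\bibitem[Maiti et~al.(2026)]{Maiti2026} A.~Maiti, Y.~Xu, and K.~Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
\bibitem[Nisan and Wigderson(1993)]{Nisan1993} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 1993.
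\bibitem[Perchet et~al.(2016)]{Perchet2016} V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg. Batched bandit problems. \emph{Annals of Statistics}, 2016.
\bibitem[Popov and Teixeira(2015)]{Popov2015} S.~Popov and A.~Teixeira. Soft local times and decoupling of random interlacements. \emph{Journal of the European Mathematical Society}, 2015.
\bibitem[Shahverdikondori et~al.(2026)]{Shah2026} M.~Shahverdikondori, J.~Etesami, and N.~Kiyavash. Active context selection improves simple regret in contextual bandits. arXiv:2605.20040.
\bibitem[Shamir(1979)]{Shamir1979} A.~Shamir. How to share a secret. \emph{Communications of the ACM}, 1979.
\bibitem[Stefanski and Carroll(1990)]{Stefanski1990} L.~Stefanski and R.~Carroll. Deconvoluting kernel density estimators. \emph{Statistics}, 1990.
\bibitem[Zhou et~al.(2023)]{Zhou2023} Z.~Zhou, S.~Athey, and S.~Wager. Offline multi-action policy learning: generalization and optimization. \emph{Operations Research}, 2023.
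\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Policy learning and experiments in waves.}
\citet{Kitagawa2018}, \citet{Athey2021}, and \citet{Zhou2023} bound the regret of policy learning from i.i.d.\ data, and \citet{Kato2024} add the choice of design. For the unrestricted class on finitely many contexts, \citet{Shah2026} obtain rates that depend on $\zeta$. Experiments in waves are studied by \citet{Hahn2011}, \citet{Kasy2021}, \citet{Hirano2023}, \citet{Che2023}, and \citet{Higbee2026}. \citet{Li2026} approach a semiparametric efficiency benchmark with logarithmically many batches.

\paragraph{The value of adaptivity.}
\citet{Maiti2026} separate nonadaptive from adaptive designs in linear bandits by a polynomial factor. Their action set is a union of Euclidean balls, and they use the fact that an optimal value can be easier to estimate than an optimizer; see also \citet{Kong2020}. We apply this principle recursively, to separate any two numbers of waves. Our value estimator uses a deconvolution kernel \citep{Stefanski1990}. That averages of nonsmooth functionals can be estimated below the noise level is known from \citet{Lepski1999} and \citet{Cai2011}. Pointer chasing is the classical source of round hierarchies \citep{Nisan1993,Canonne2018}. Lemma~\ref{lem:list} is a version of the Johnson bound for list decoding, and Appendix~\ref{app:exact} uses the secret sharing scheme of \citet{Shamir1979}.

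\paragraph{Replaying stored observations.}
Rejection sampling reproduces a sequential contextual experiment from one uniform trial with about $K$ times as many units \citep{Li2011}. This corresponds to $r=1$ in Theorem~\ref{thm:sim}. Without contexts, \citet{Joulani2013} feed a bandit algorithm from one queue per arm. The delayed optimal tracking algorithm of \citet{Komiyama2022} stocks every arm once and then replaces the samples used. Its error exponent involves the same factor as ours, and the RR strategy follows this stocking idea. Queues are not available when contexts do not repeat. We replace them with the soft local time representation of \citet{Popov2015}, of which Lemma~\ref{lem:step} is a stopped version.

\section{Proof of the Lower Bound in Theorem~\ref{thm:hier}}\label{app:lb}
Choose $m$, depending only on $K$ and $L$, so large that
\begin{equation}\label{eq:m}
\alpha\coloneqq2L^3k^{3/2}e^{-m/128}\quad\text{and}\quad\beta\coloneqq\sqrt{k/(4m)}\quad\text{satisfy}\quad\frac\alpha4+\beta\le\frac1{40L}.
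\end{equation}
The argument works for every admissible $n$. Fix $r<L$ and an $r$-wave strategy, and set
\[
\delta=\frac{1-r/L}{4}\ge\frac1{4L},\qquad\tau^2=\frac{\delta k}{128}.
\]

\subsection{Restricted Bandit Models}
Draw independent uniform vectors $\theta_{v,a}\in\{-1,1\}^m$ for all nodes $v$ and all $a\in[k]$. Outcomes are Gaussian with unit variance. The control has mean zero, and $\mu^a(v,i)=\tau\theta_{v,a,i}/\sqrt{T\zeta_\ell}$ for $v\in\mathcal V_\ell$. Thus $d_{v,a}=\tau\theta_{v,a}$. For large $T$, these distributions belong to $\mathcal P_\zeta$.

With probability $1-o(1)$, for every $\ell$ and every $v\in\mathcal V_\ell$, at most $2mT\zeta_\ell$ units have a context at $v$. We condition on such a sequence of contexts and on the strategy's randomization. Since regret is nonnegative, this loses only a factor $1-o(1)$.

Let $\mathcal F_j$ be generated by the outcomes of waves $1,\dots,j$. For $v\in\mathcal V_\ell$, let $H_v(j)$ be the set of arms $a\in[k]$ assigned to more than $2mT\zeta_\ell/(\delta k)$ units at $v$ during these waves. We call these arms \emph{heavy}. The sets $H_v(j)$ increase with $j$, and
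\begin{equation}\label{eq:heavy}
H_v(0)=\emptyset,\qquad|H_v(j)|\le\delta k,\qquad H_v(j)\text{ is }\mathcal F_{j-1}\text{-measurable for }j\ge1.
\end{equation}
The last property is where the restriction to waves enters.

\subsection{Change of Measure}
A short list cannot contain a good decision for an arm that is not yet heavy.

\begin{lemma}\label{lem:light}
Fix $v$, $a\in[k]$, and $0\le j\le r$. If $\mathcal S\subseteq\B$ is $\mathcal F_j$-measurable and $|\mathcal S|\le N$, then
\[
\P\big(a\notin H_v(j)\text{ and }\ip b{\theta_{v,a}}>m/4\text{ for some }b\in\mathcal S\big)\le\sqrt N\,e^{-m/128}.
\]
\end{lemma}
\begin{proof}
Call the event $E$. Let $\P_0$ be the law under which the outcomes of arm $a$ at node $v$ have mean zero, with the prior and all other outcomes unchanged. Under $\P_0$, the vector $\theta_{v,a}$ is independent of $\mathcal F_j$. Hoeffding's inequality gives $\P_0(E)\le Ne^{-m/32}$.

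The likelihood ratio of $\P$ to $\P_0$ on $\sigma(\theta,\mathcal F_j)$ is $Z=\exp\sum_t(\mu_tY_t-\mu_t^2/2)$. The sum runs over the units at $v$ assigned to $a$ in the first $j$ waves, and $\mu_t$ is the mean of unit $t$ given $\theta$ under $\P$. Successive conditioning gives $\E_0[Z^2\exp(-\sum_t\mu_t^2)]=1$. On $E$ we have $\sum_t\mu_t^2\le2m\tau^2/(\delta k)=m/64$. By the Cauchy--Schwarz inequality,
\[
\P(E)^2\le\E_0[Z^2\1_E]\,\P_0(E)\le e^{m/64}Ne^{-m/32}.\qedhere
\]
\end{proof}

\subsection{An Allocation Serves Few Histories}
For $p\in\mathcal V_\ell$ with $\ell<L$, define
\[
\mathcal L_p(j)=\Big\{u\in\B^\ell:\ \avg_{v\text{ child of }p}\1[h_v(u)\in H_v(j)]>2\delta\Big\}.
\]
By \eqref{eq:heavy}, $\mathcal L_p(0)=\emptyset$ and $\mathcal L_p(j+1)$ is $\mathcal F_j$-measurable.

\begin{lemma}\label{lem:list}
For all $p$ and $j$, $|\mathcal L_p(j)|\le k/\delta$.
\end{lemma}
\begin{proof}
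Consider functions of a child $v$ and an arm $a\in[k]$, with inner product $\avg_v\sum_af(v,a)g(v,a)$. By \eqref{eq:hash}, the functions $f_u(v,a)=\1[h_v(u)=a]-1/k$ are orthogonal, and their norms are at most one. The function $g(v,a)=\1[a\in H_v(j)]$ has squared norm at most $\delta k$. For $u\in\mathcal L_p(j)$, we have $\ip{f_u}g>2\delta-\delta=\delta$. Bessel's inequality yields $|\mathcal L_p(j)|\,\delta^2\le\delta k$.
\end{proof}

\subsection{One Level per Wave}
Let $(\widehat b_v)$ be the recommendation and $(\widehat u_v)$ its ancestor histories. Define
\[
a_v=h_v(\widehat u_v),\qquad G_v=\ip{\widehat b_v}{\theta_{v,a_v}}/m,\qquad s_v=\min\{j\le r:a_v\in H_v(j)\},
\]
with $\min\emptyset=\infty$. A node is \emph{successful} if $G_v>1/4$. A node $v$ with parent $p$ is \emph{lucky} if $s_v<\infty$ and $\widehat u_v\notin\mathcal L_p(s_v)$. The root is not lucky.

\begin{lemma}\label{lem:count}
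$\displaystyle\sum_{\ell=1}^L\avg_{v\in\mathcal V_\ell}\P(G_v>1/4)\le r+2\delta L+\alpha L.$
\end{lemma}
\begin{proof}
We first count lucky nodes. All children of a node $p$ share the same history $\widehat u$. Let $j^*$ be the largest $j\in\{0,\dots,r\}$ with $\widehat u\notin\mathcal L_p(j)$. A lucky child $v$ has $s_v\le j^*$, and so $h_v(\widehat u)\in H_v(j^*)$. By the definition of $\mathcal L_p(j^*)$, at most a fraction $2\delta$ of the children are lucky. This holds for every realization.

Next, fix a path $v_1,\dots,v_L$ from the root to a leaf. For $0\le j<r$, let $\mathcal S_\ell(j)\subseteq\B$ consist of the $\ell$-th vectors of all histories in $\bigcup_{\ell\le\ell'<L}\mathcal L_{v_{\ell'}}(j+1)$. Let $\mathcal S_\ell(r)=\{\widehat b_{v_\ell}\}$. Each $\mathcal S_\ell(j)$ is $\mathcal F_j$-measurable. By Lemma~\ref{lem:list}, it has at most $Lk/\delta\le4L^2k$ elements.

Apply Lemma~\ref{lem:light} to all $\ell\in[L]$, $a\in[k]$, and $0\le j\le r$. There are at most $L^2k$ such triples. So, with probability at least $1-\alpha$, for all $\ell$ and $j$,
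\begin{equation}\label{eq:imp}
v_\ell\text{ is successful and }\widehat b_{v_\ell}\in\mathcal S_\ell(j)\quad\Longrightarrow\quad s_{v_\ell}\le j.
\end{equation}

Suppose that \eqref{eq:imp} holds. Taking $j=r$ shows that $s_v\in[r]$ for every successful $v$ on the path. Let $\ell<\ell'$, where $v_\ell$ and $v_{\ell'}$ are successful and $v_{\ell'}$ is not lucky. Write $s=s_{v_{\ell'}}$. Then $\widehat u_{v_{\ell'}}\in\mathcal L_{v_{\ell'-1}}(s)$, and the $\ell$-th vector of this history is $\widehat b_{v_\ell}$. Hence $\widehat b_{v_\ell}\in\mathcal S_\ell(s-1)$, and \eqref{eq:imp} gives $s_{v_\ell}<s$.

The successful nodes on the path that are not lucky thus have distinct values $s_v\in[r]$, so there are at most $r$ of them. Averaging over all paths and adding the lucky nodes proves the lemma.
\end{proof}

\subsection{Proof of \eqref{eq:lb}}
Consider the policy defined from the root downward by $b_{v,i}=\1[\theta_{v,h_v(u_v),i}=1]$. Its history $u_v$ depends only on the signs at strict ancestors of $v$. Hence $\E\ip{b_v}{\theta_{v,h_v(u_v)}}/m=1/2$ at every node.

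For the recommendation, we have $G_v\le\frac14+\frac14\1[G_v>\frac14]+(G_v-\frac12)_+$. Also
\[
\E\Big(G_v-\frac12\Big)_+\le\E\max_{a\in[k]}\Big|\frac1m\sum_{i=1}^m\1[\theta_{v,a,i}=1]-\frac12\Big|\le\beta,
\]
because each of the $k$ terms has second moment $1/(4m)$. By \eqref{eq:value}, Lemma~\ref{lem:count}, and \eqref{eq:m}, the expected regret under the prior is at least
\[
\frac{\rho\tau}{\sqrt T}\Big[\frac14\Big(1-\frac rL-2\delta-\alpha\Big)-\beta\Big]
\ge\frac{\rho\tau}{\sqrt T}\Big[\frac{1-r/L}8-\frac1{40L}\Big]
\ge\frac{\rho\tau}{\sqrt T}\cdot\frac{1-r/L}{10}.
\]
Since $\tau=\sqrt{(1-r/L)k/512}$ and $10\sqrt{512}<230$, this proves \eqref{eq:lb}.\qed

\section{Proof of the Upper Bound in Theorem~\ref{thm:hier}}\label{app:ub}
Keep $m$ from \eqref{eq:m} and let $\eta=1/(8L)$.

\subsection{Deconvolution}
\begin{lemma}\label{lem:deconv}
There exist a real Schwartz function $\kappa$ on $\R^m$ and a constant $C_\kappa<\infty$ with the following property. If $F:\R^m\to\R$ is $1$-Lipschitz, $d\in\R^m$, and $\xi\sim\mathcal N(0,6KI_m)$, then
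\[
\big|\E(F*\kappa)(d+\xi)-F(d)\big|\le\eta,\qquad\mathrm{Var}\big((F*\kappa)(d+\xi)\big)\le C_\kappa.
\]
\end{lemma}
\begin{proof}
Take an even real Schwartz function $\phi$ with $\int\phi=1$ whose Fourier transform has compact support. Rescale it so that $\int\|z\|\,|\phi(z)|\,dz\le\eta$. Define $\kappa$ by $\widehat\kappa(\omega)=\widehat\phi(\omega)e^{3K\|\omega\|^2}$, which is smooth with compact support. The convolution of $\kappa$ with the density of $\xi$ is $\phi$. By Fubini's theorem, $\E(F*\kappa)(d+\xi)=(F*\phi)(d)$, which is within $\eta$ of $F(d)$. The function $F*\kappa$ is $\|\kappa\|_1$-Lipschitz, so we may take $C_\kappa=6Km\|\kappa\|_1^2$.
\end{proof}
The constant $C_\kappa$ does not depend on $n$. We now fix a multiple $n$ of $k^{mL}$ with $n\ge2^{mL}C_\kappa/\eta^2$.

\subsection{The $L$-Wave Strategy}
Define continuation values from the leaves upward. Let $W_v=0$ at the leaves, and
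\[
U_v(u)=\max_{b\in\B}\Big\{\frac{\ip b{d_{v,h_v(u)}}}m+W_v(u,b)\Big\},\qquad W_p(u)=\avg_{v\text{ child of }p}U_v(u).
\]
Given the history, the decisions in different subtrees can be chosen separately. So $U_{\mathrm{root}}$ is the maximum over $\Pi$ of the sum in \eqref{eq:value}.

\paragraph{Pilot.}
Wave $1$ includes $\lfloor T/2\rfloor$ pilot units, assigned uniformly. For each arm $a$ and each context $x$ at level $\ell$, take the first $N_\ell=\lfloor T\zeta_\ell/(3K)\rfloor$ pilot outcomes. With their sample mean $\overline Y$ and sample variance $\widehat\sigma^2$, set
\[
\widetilde\mu^a(x)=\overline Y+g\sqrt{(1-\widehat\sigma^2)_+/N_\ell},
\]
where $g$ is a fresh standard normal variable. The added noise brings the unknown variance to a known level. Define $D_{v,a}$ as $d_{v,a}$ with $\widetilde\mu$ in place of $\mu$. Let $\widehat W_v=0$ at the leaves, and
\[
\widehat F_{v,u}(y)=\max_{b\in\B}\Big\{\frac{\ip by}m+\widehat W_v(u,b)\Big\},\qquad
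\widehat W_p(u)=\avg_{v\text{ child of }p}(\widehat F_{v,u}*\kappa)(D_{v,h_v(u)}).
\]

\paragraph{Main units.}
Each wave $\ell\in[L]$ includes $\lfloor T/(2L)\rfloor$ main units. Before this wave, the decisions at levels $1,\dots,\ell-1$ have been fixed, so $\widehat u_v$ is known for $v\in\mathcal V_\ell$. A main unit at such a node receives $a_v=h_v(\widehat u_v)$ or the control, with probability $1/2$ each. All remaining units receive the control and are ignored.

Estimate $d_{v,a_v}$ by the scaled difference of sample means $\widetilde d_v$. For each context at $v$ and each of the two arms, use the first $\lfloor T\zeta_\ell/(5L)\rfloor$ main outcomes of this wave. At the end of the wave, set
\[
\widehat b_v\in\argmax_{b\in\B}\big\{\ip b{\widetilde d_v}/m+\widehat W_v(\widehat u_v,b)\big\}.
\]

By Chernoff's bound, all the required outcomes are available except with probability exponentially small in $T$, uniformly in $P$. The regret is at most $2$. We may therefore analyze the strategy as if these outcomes were always available, drawn from independent i.i.d.\ sequences.

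\subsection{Accuracy of the Pilot}
Let $\Delta_v=\max_u|\widehat W_v(u)-W_v(u)|$.

\begin{lemma}\label{lem:pilot}
For every node $v$, $\limsup_{T\to\infty}\sup_{P\in\mathcal P_\zeta}\E_P\Delta_v\le2L\eta$.
\end{lemma}
\begin{proof}
First suppose that the errors $D_{v,a}-d_{v,a}$ are exactly $\mathcal N(0,6KI_m)$ and independent across nodes. Let $p\in\mathcal V_\ell$ with $\ell<L$. Condition on the errors at levels $\ell+2,\dots,L$. For every child $v$, this fixes $\Delta_v$ and the $1$-Lipschitz functions $\widehat F_{v,u}$.

For a fixed $u$, the $n$ terms of $\widehat W_p(u)$ are conditionally independent. We have $|\widehat F_{v,u}(d_{v,h_v(u)})-U_v(u)|\le\Delta_v$. By Lemma~\ref{lem:deconv}, term $v$ has mean within $\eta+\Delta_v$ of $U_v(u)$ and variance at most $C_\kappa$. There are at most $2^{mL}$ histories, so
\[
\E\Delta_p\le\avg_{v\text{ child of }p}\E\Delta_v+\eta+\sqrt{2^{mL}C_\kappa/n}\le\avg_{v\text{ child of }p}\E\Delta_v+2\eta.
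\]
Induction from the leaves gives $\E\Delta_p\le2L\eta$, whatever the values of $d$.

Now take any sequence $P_T\in\mathcal P_\zeta$, and pass to a subsequence along which the finitely many conditional variances converge. The fourth moments are bounded, so the sample variances are consistent and Lyapunov's condition holds. Thus the independent variables $\sqrt{N_\ell}(\widetilde\mu^a(x)-\mu^a(x))$ converge in law to standard normal variables.

It follows that the array $D-d$ converges in law to a Gaussian array of the kind just treated. Its second moments are bounded, so the two arrays can be coupled with $L^1$ distance tending to zero. Since $\kappa$ is integrable, each $\widehat W_v(u)$ is a Lipschitz function of $D$, with a constant that does not depend on $T$. Replacing the errors by their Gaussian limits therefore changes $\E\Delta_v$ by $o(1)$.
\end{proof}

\subsection{Proof of \eqref{eq:ub}}
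Let $\mathrm{gap}_v=U_v(\widehat u_v)-\ip{\widehat b_v}{d_{v,a_v}}/m-W_v(\widehat u_v,\widehat b_v)$. The continuation values telescope over the levels, and \eqref{eq:value} gives
\[
R(P)(\widehat\pi)=\frac{\rho}{L\sqrt T}\sum_{\ell=1}^L\avg_{v\in\mathcal V_\ell}\mathrm{gap}_v.
\]
The choice of $\widehat b_v$ implies $\mathrm{gap}_v\le\|\widetilde d_v-d_{v,a_v}\|_1/m+2\Delta_v$. Given the earlier waves, each coordinate of $\widetilde d_v$ is unbiased and has variance at most $10L+o(1)$. By Lemma~\ref{lem:pilot}, uniformly in $P$,
\[
\sqrt T\,\E_P[R(P)(\widehat\pi)]\le\rho\big(\sqrt{10L}+\tfrac12\big)+o(1)\le4\rho\sqrt L+o(1).
\]
This proves \eqref{eq:ub}.\qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
The symbols $L$, $m$, and $n$ are chosen afresh in this appendix. Take $L\ge2r$ and $\varepsilon\in(0,1)$ such that, with $D=L/r-1\ge1$,
\begin{equation}\label{eq:slack}
(1+\varepsilon)\lambda L<(1-\varepsilon)\big(L+(K-1)D\big).
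\end{equation}
This is possible because $\lambda<1+(K-1)/r$. Take $m$ with $2r(1-1/K)^m\le\eta/2$. Let $T=L^2mn$ and $n'=\lceil(1-\varepsilon)n\rceil$, and let $q\ge\max\{T^3,K^m\}$ be prime. All limits are as $n\to\infty$.

\paragraph{The family.}
A context is a uniformly distributed pair $(e,z)$, where $e=(s,i)\in[L]\times[m]$ is its \emph{type} and $z\in\mathbb F_q\setminus\{0\}$. A distribution is specified by polynomials $f_{e,a,d}$ over $\mathbb F_q$ of degree less than $dn'$, one for each type $e$, arm $a$, and $d\in[L]$. The outcome of arm $a$ at $(e,z)$ is the vector $(f_{e,a,d}(z))_{d\in[L]}$, encoded as a real number.

Call $f_{e,a,d}(0)$ a \emph{secret}. It is \emph{open} once arm $a$ has been observed at $dn'$ distinct contexts of type $e$. An open secret can be computed by interpolation.

Define arms $a_\ell(e)$ and messages $M_\ell\in\mathbb F_q$ recursively for $\ell\in[L]$. If $\ell\le s$, let $a_\ell(s,i)=1$. If $\ell>s$, let $a_\ell(s,i)$ be one plus the $i$-th least significant base-$K$ digit of $M_s\in\{0,\dots,q-1\}$. Set
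\[
d_\ell(e)=|\{\ell'\le\ell:a_{\ell'}(e)=a_\ell(e)\}|,\qquad M_\ell=\sum_ef_{e,a_\ell(e),d_\ell(e)}(0),\qquad\psi=(M_1,\dots,M_L).
\]

\paragraph{A sequential experiment.}
Divide the $T$ units into $L$ equal blocks, and assign arm $a_\ell(e)$ to type $e$ in block $\ell$. With probability $1-o(1)$, all contexts are distinct and every block contains at least $n'$ units of each type. All secrets in $M_\ell$ are then open after block $\ell$. So the rule can be followed, and it recovers $\psi$.

\paragraph{Experiments with $r$ waves.}
Draw the polynomials independently and uniformly. Given any adaptively collected data, they remain independent and uniform subject to their observed values. Hence the secrets that are not open are independent and uniform. With probability $1-o(1)$, each type has at most $(1+\varepsilon)\lambda Ln$ units. We condition on such contexts and on the experiment's randomization.

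Let $p_j$ be the largest $\ell$ such that all secrets in $M_1,\dots,M_\ell$ are open after wave $j$, so $p_0=0$. By induction on $\ell$, the data of the first $j$ waves determine $p_j$ and $M_1,\dots,M_{p_j}$. If $p_j<L$, they also determine which secrets enter $M_{p_j+1}$. One of these is not open, so $M_{p_j+1}$ is conditionally uniform. In particular, the probability that $p_r<L$ and $\psi$ is reported correctly is at most $1/q$.

For a wave $j$ with $p_{j-1}<L$, put $s=p_{j-1}+1$. Call arm $a$ \emph{stocked for $i$} if at least $(D+s\1[a=1])n'$ units of type $(s,i)$ receive it by the end of wave $j$. The data of the first $j-1$ waves determine the stocked arms. Let $E_j$ be the event that $p_{j-1}<L$ and that, for every $i\in[m]$, some arm is not stocked for $i$ while the arm given by digit $i$ of $M_s$ is stocked. Each string of $m$ digits has conditional probability at most $2K^{-m}$. Therefore $\P(E_j)\le2(1-1/K)^m$.

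Suppose that $p_r=L$. Some wave $j$ then has $p_j-p_{j-1}\ge L/r$, that is, $p_j-s\ge D$. Fix $i$ and let $a=a_L(s,i)$. The secrets in $M_{p_j}$ are open after wave $j$, so $a$ is stocked for $i$. The secrets in $M_L$ are open at the end, so at least $(L-s+s\1[a=1])n'$ units of type $(s,i)$ eventually receive $a$. If the other $K-1$ arms were all stocked, this type would have at least $(L+(K-1)D)n'$ units, contrary to \eqref{eq:slack}. Thus $E_j$ occurs.

The probability of a correct report, averaged over the family, is at most $2r(1-1/K)^m+1/q+o(1)$. This is at most $\eta$ for large $n$.\qed

\section{Proof of Theorem~\ref{thm:sim}}\label{app:sim}
The number of units is at most $(1+\varepsilon)B(K+r-1)+r$, which is the stated bound. We condition on the target's seed throughout.

Let $\mathcal Z=\mathcal X\times[K]\times\R$, and define the measure
\[
\nu(dx,a,dy)=\zeta(dx)\,P(Y^a\in dy\mid X=x),
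\]
which has total mass $K$. For a propensity $w$ and $z=(x,a,y)$, write $w(z)=w(a\mid x)$. Then $w\nu$ is the law of one observation under $w$. A point process on a subset of $\mathcal Z\times(0,\infty)$ is \emph{standard} if it is Poisson with intensity $\nu\otimes du$ on that subset.

We use the Mecke equation \citep[Chapter~4]{Last2017}. It states that a Poisson process $\Phi$ with a $\sigma$-finite intensity $\Lambda$ satisfies $\E\sum_{p\in\Phi}f(p,\Phi\setminus\{p\})=\int\E f(p,\Phi)\,\Lambda(dp)$ for all measurable $f\ge0$.

\subsection{One Step of a Replay}
Fix a propensity $w$. For a configuration $\Phi$ and $s\ge0$, let $S_s\Phi$ be obtained by lowering each mark by $sw(z)$ and deleting the points whose marks are no longer positive.

\begin{lemma}\label{lem:step}
Let $\Phi$ be standard on $\mathcal Z\times(0,\infty)$, and let $b>0$. Let $\xi=\min_{(z,u)\in\Phi}u/w(z)$, and let $Z$ be the observation that attains the minimum. Then $\xi\sim\mathrm{Exp}(1)$ and $Z\sim w\nu$ are independent. Define the \emph{record} to be $(\xi,Z)$ if $\xi\le b$, and empty otherwise. Then $S_{\xi\wedge b}\Phi$ is standard and independent of the record.
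\end{lemma}
\begin{proof}
The region $A_s=\{(z,u):u\le sw(z)\}$ has measure $s$. For fixed $s$, the process $S_s\Phi$ is standard and independent of $\Phi\cap A_s$. This uses independence over disjoint regions and the translation invariance of Lebesgue measure. Taking $s=b$ handles the empty record, which occurs exactly when $\Phi\cap A_b=\emptyset$.

The Mecke equation and the substitution $u=sw(z)$ give, for measurable $f\ge0$,
\[
\E f(\xi,Z,S_\xi\Phi)=\int_{\mathcal Z}\int_0^\infty e^{-s}\,\E f(s,z,\Phi)\,ds\,w(z)\nu(dz).
\]
So $\xi$, $Z$, and $S_\xi\Phi$ are independent with the stated laws. This handles the nonempty records.
\end{proof}

\subsection{The Reservoir Is Restored by Each Wave}
Consider the ideal version of Algorithm~\ref{alg} in which wave $j$ always supplies $N_j$ observations. We prove the following claim by induction on $j$.

\begin{quote}
At the start of replay $j$, the reservoir is standard on $\mathcal Z\times(0,B]$ and independent of the records of all earlier replays.
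\end{quote}

Wave $1$ supplies a $\mathrm{Poisson}(KB)$ number of draws from $\nu/K$, with marks uniform on $(0,B]$. So the claim holds for $j=1$.

Assume the claim for $j$. For the analysis, add to the reservoir an independent standard process of fictitious points on $\mathcal Z\times(B,\infty)$. Speeds are at most one, so no fictitious point reaches zero during the replay. The replay is therefore unchanged.

Apply Lemma~\ref{lem:step} repeatedly, conditionally on the records so far, with $w$ the current target propensity and $b$ the time remaining. Virtual entries arrive at the times of a Poisson process of rate one. Given these times and the earlier entries, entry $t$ has law $w_t\nu$. The replay ends after finitely many steps, and the records determine at which step. Hence the final configuration, fictitious points included, is standard and independent of all records.

Each surviving mark has fallen by $Be_j(z)$, and $e_j$ is a function of the records. The real points that remain are exactly those with marks at most $B-Be_j(z)$. Given the records, they are thus standard on $\{0<u\le B-Be_j(z)\}$.

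Given the entire past, the observations supplied by wave $j+1$ form a Poisson process with intensity $Be_j\nu$. With their marks, they are standard on $\{B-Be_j(z)<u\le B\}$. This conditional law depends only on the records. Given the records, the old and new points are therefore independent standard processes on two regions that partition $\mathcal Z\times(0,B]$. Their union is standard, which proves the claim for $j+1$.

\subsection{Fixed Wave Sizes}
In the ideal version, the number of virtual entries is Poisson with mean $rB=(1+\varepsilon)T$. Given that it is at least $T$, the first $T$ entries have exactly the law of the target's data. Algorithm~\ref{alg} agrees with the ideal version unless $N_j>(1+\varepsilon)B_j$ for some $j$. Since $B_j\ge T/r$ and $\varepsilon\le1$, the Chernoff bounds for Poisson variables give
\[
\P\big(N_j>(1+\varepsilon)B_j\big)\le e^{-\varepsilon^2T/(3r)},\qquad
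\P\big(\mathrm{Poisson}((1+\varepsilon)T)<T\big)\le e^{-\varepsilon^2T/4}.
\]
A union bound over these $r+1$ events completes the proof.\qed

\end{document}
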